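\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mycor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\fm}[1]{\langle #1\rangle}

\title{\LARGE \bf Extracting Solutions of Global Polynomial Optimization Problems by Branch and Bound with SOS Relaxations of Logarithmic Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a branch and bound algorithm which locates a global minimizer of any polynomial optimization problem with nonempty compact feasible set to accuracy $\epsilon$, using $O(\log(1/\epsilon))$ Sum of Squares (SOS) programs of order $O(\log(1/\epsilon))$. No constraint qualification is needed, and there may be infinitely many minimizers. The programs are of Putinar type and have one more constraint than those in the algorithm of Mohammadi and Peet, namely an upper bound on the objective. For a fixed number of variables, their size is polynomial in the degree, the number of constraints and the number of digits to which the constraints are enforced. We show that the earlier algorithm can require order $\Omega((\epsilon\log(1/\epsilon))^{-1/2})$, so the reduction in order is exponential. We also show that logarithmic order is necessary for certifying accuracy $\epsilon$ with a comparable number of such programs.
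\end{abstract}

\section{Introduction}
A \textit{Global Polynomial Optimization} (GPO) problem asks for a point attaining
\begin{align}
\label{eq:GPO}
f^*:=\min_{x\in\R^n}\quad & f(x)\\
\text{subject to}\quad & g_i(x)\ge 0,\quad i=1,\dots,s,\nonumber
\end{align}
where $f$ and the $g_i$ are real polynomials. An equality is entered as two inequalities. The SOS and Moment hierarchies~\cite{lasserre,parrilo} approximate the number $f^*$ from below by semidefinite programs of increasing order $k$. Recovering a \emph{point} is harder. The usual procedure~\cite{HL} rests on a rank condition, which may fail when the hierarchy does not converge finitely or the minimizers are not isolated.

Mohammadi and Peet~\cite{MP} avoid the rank condition by branching. Their Algorithm $E_k$ bisects boxes and bounds $f$ on each box by an order-$k$ Putinar relaxation. Their main theorem states that for every $\epsilon$ there is some $k$ for which $O(n\log(n/\epsilon))$ bisections produce a point within $\epsilon$ of a feasible, $\epsilon$-suboptimal point. They remark that the argument points to an exponential bound on $k$, and leave the relation between order and accuracy open.

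For the optimal value, this relation is now understood. The exponential bound of~\cite{NS} was made polynomial in~\cite{BM} and improved in~\cite{HVZ}. The worst-case order needed for error $\epsilon$ is $\Theta(\epsilon^{-1/2}\log^2(1/\epsilon))$~\cite{optimal,ZG}. Hence any analysis which asks for $\epsilon$-accurate Putinar bounds, as that of~\cite{MP} does, leads to programs whose size is a power of $1/\epsilon$.

Larger changes to the relaxation can remove the dependence of the order on $\epsilon$. One may add optimality conditions~\cite{Nie,Mai}, or keep the degree low and use many certificates~\cite{ADHS}. One may also bisect on the objective using Positivstellensatz refutations, in the manner of~\cite{parrilo}. Such refutations involve all $2^s$ products of the constraints, and the published bound on their degree is a tower of five exponentials~\cite{LPR}.

In this paper we keep the Putinar form, with one SOS multiplier per constraint and no new variables, but we bisect the objective value as well as the box. We show that order
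\[
k=O(\log(1/\epsilon))
\]
then suffices for every problem with nonempty compact feasible set, still with $O(\log(1/\epsilon))$ programs. The output can be taken within $\epsilon$ of a true minimizer, and it comes with a certified lower bound on $f^*$.

The main step removes products of constraints from a refutation by means of Newman's rational approximation~\cite{Newman}. The idea of using Newman's functions for this purpose is due to Zhao and Gan~\cite{ZG}, whose work is the closest to ours. Their conversion passes through analytic sums of squares of size $\exp(O(\log^2(1/\epsilon)))$, and its constants depend on a fixed system of constraints. Ours is an exact polynomial identity. Its cost in degree is additive, has a single logarithm of the accuracy, and does not depend on the normalized coefficients. This uniformity allows us to use it on boxes which change with $\epsilon$.

Sections~\ref{sec:notation}--\ref{sec:background} set up the problem, and Sec.~\ref{sec:algorithm} defines the algorithm. Its convergence and complexity are established in Sec.~\ref{sec:convergence}. In Sec.~\ref{sec:examples}, two examples show that $E_k$ cannot reach logarithmic order and that the logarithm cannot be removed. We conclude in Sec.~\ref{sec:conclusion}. The Appendix proves the auxiliary estimate which makes the order polynomial in the number of constraints.

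\section{Notation}
\label{sec:notation}
We write $\R[x]$ for the real polynomials in $x=(x_1,\dots,x_n)$ and $\Sigma$ for the sums of squares. The sum of the absolute values of the coefficients of $p$ is $\|p\|_1$, and $|x|$ is the Euclidean norm. For polynomials $p_1,\dots,p_r$ and $I\subset\{1,\dots,r\}$, let $p^I:=\prod_{i\in I}p_i$. A box $A=\prod_j[a_j,b_j]$ is described by the polynomials $w_j^A:=(b_j-x_j)(x_j-a_j)$.

\section{Problem Statement}
\label{sec:problem}
We assume that the feasible set $S$ of Problem~\eqref{eq:GPO} is nonempty and lies in a known box. After scaling the variables and the polynomials, we may suppose that
\begin{equation}
\label{eq:normal}
S\subset A_0:=[-\tfrac12,\tfrac12]^n,\qquad \|f\|_1\le1,\qquad \|g_i\|_1\le 1.
\end{equation}
Let $d\ge2$ bound the degrees of $f$ and the $g_i$. Put $r:=s+n+1$ and $D:=rd$. For $0<\delta\le1$, define
\begin{equation}
\label{eq:kappa}
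\kappa(\delta):=D^{3\cdot4^n}+4D\,\lceil\log_3(18r)\rceil\,\lceil\log_4(5/\delta)\rceil .
\end{equation}

\noindent\textbf{Goal.} Given $\epsilon>0$, we seek a point $x$ for which some $y\in S$ satisfies
\begin{equation}
\label{eq:goal}
f(y)-f^*\le\epsilon\qquad\text{and}\qquad |y-x|<\epsilon .
\end{equation}
This is the guarantee of~\cite[Thm.~1]{MP}. We will obtain it at order $\kappa(\delta)$, where $\delta$ is a fixed power of $\epsilon$. As in~\cite{MP}, semidefinite programs are assumed to be solved exactly.

\section{Background on Quadratic Modules}
\label{sec:background}
\begin{mydef}
For $G=(G_1,\dots,G_r)$ and $G_0:=1$, the quadratic module of order $k$ is
\[
M^{(k)}(G):=\Bigl\{\sum_{i=0}^r\sigma_iG_i:\ \sigma_i\in\Sigma,\ \deg(\sigma_iG_i)\le k\Bigr\}.
\]
\end{mydef}

Membership in this cone is a semidefinite program with $r+1$ blocks. We omit $G$ when it is clear, and use three standard facts.

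\noindent\textbf{(F1)} If $a\le a'<b'\le b$, then $(b-t)(t-a)$ is a nonnegative multiple of $(b'-t)(t-a')$ plus the square of an affine polynomial~\cite[Lemma 3]{MP}.

\noindent\textbf{(F2)} If $1-x_j^2\in M^{(2)}$ for all $j$, then $\|p\|_1+p\in M^{(2e)}$ whenever $\deg p\le e$. Indeed, $1-x^{2\alpha}$ telescopes into squares of monomials times the $1-x_j^2$, and $2(1\pm x^\alpha)=(1\pm x^\alpha)^2+(1-x^{2\alpha})$.

\noindent\textbf{(F3)} By the Markov--Luk\'acs theorem, a univariate polynomial of degree at most $2m+1$ which is nonnegative on $[a,b]$ equals $(t-a)\sigma_1+(b-t)\sigma_2$, where the $\sigma_i$ are sums of squares of degree at most $2m$.

\section{Branch and Bound with an Objective Cut}
\label{sec:algorithm}
With an exact test for emptiness, we could find $f^*$ by bisection and then halve the box repeatedly, always keeping a half which contains a nearly optimal point. Our test is exact only up to a small violation of the constraints. To compensate, we relax the constraints slightly at each bisection of the box.

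\subsection{The SOS Subroutine}
For a box $A\subset A_0$, a level $\lambda\in[-1,1]$ and a slack $\tau\in[0,\frac14]$, let $G(A,\lambda,\tau)$ be the list of the $r$ polynomials
\[
g_i+\tau,\qquad w_j^A+\tau,\qquad \lambda-f+\tau .
\]
Let $X(A,\lambda,\tau)\subset\R^n$ be the set where all of them are nonnegative.

\noindent\textbf{Subroutine $R_k(A,\lambda,\tau)$.} Answer \emph{refuted} if $-1\in M^{(k)}(G(A,\lambda,\tau))$, and \emph{not refuted} otherwise.

The answer \emph{refuted} proves that $X(A,\lambda,\tau)$ is empty.

\subsection{Formal Definition of Algorithm $F_k$}
\noindent{\tt input:} $f,g_1,\dots,g_s$, tolerances $\eta,\delta>0$, and $l\in\mathbb N$.
\begin{enumerate}
\item Set $\lambda_-\leftarrow-1$ and $\lambda_+\leftarrow1$.
\item While $\lambda_+-\lambda_->\eta$, let $\lambda\leftarrow(\lambda_-+\lambda_+)/2$. If $R_k(A_0,\lambda,0)$ answers \emph{refuted}, set $\lambda_-\leftarrow\lambda$. Otherwise set $\lambda_+\leftarrow\lambda$.
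\item For $i=1,\dots,l$, bisect a longest edge of $A_{i-1}$ to obtain $A'$ and $A''$. If $R_k(A',\lambda_+,i\delta)$ answers \emph{refuted}, set $A_i\leftarrow A''$. Otherwise set $A_i\leftarrow A'$.
\end{enumerate}
\noindent{\tt output:} the center $x$ of $A_l$, and the bound $\lambda_-$.

\section{Convergence and Complexity of $F_k$}
\label{sec:convergence}
We first show that one multiplier of logarithmic degree moves all products of slightly relaxed constraints into the quadratic module. From this we deduce that the subroutine is exact up to a violation $\delta$, and then we analyze the algorithm.

In both lemmas, $0<\delta\le1$, and $G_1,\dots,G_r$ are polynomials such that, for all $i$ and $j$,
\begin{equation}
\label{eq:hyp}
\deg G_i\le d,\quad \|G_i\|_1\le4,\quad 1-x_j^2\in M^{(2)}(G).
\end{equation}
We put $p_i:=(G_i+\delta)/5$ and
\[
m_1:=\lceil\log_3(18r)\rceil,\quad m_2:=\lceil\log_4(5/\delta)\rceil,\quad m:=m_1m_2 .
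\]

\begin{mylem}
\label{lem:product}
There are $\Omega\in\R[x]$ of degree at most $(2m-1)D$ and $\gamma>0$ such that
\[
\Omega\, p^I-\gamma\in M^{(4mD)}\qquad\text{for all } I\subset\{1,\dots,r\}.
\]
\end{mylem}
\begin{proof}
Let $\alpha:=\delta/5$. Then $p_i-\alpha=G_i/5$, and $1-p_i\in M^{(2d)}$ by (F2). So (F3) gives
\begin{equation}
\label{eq:uni}
\phi(p_i)\in M^{(2md+2d)}
\end{equation}
for every univariate $\phi$ of degree at most $2m$ which is nonnegative on $[\alpha,1]$.

Following Newman, define $N$, $P$ and $Q$ by
\[
N(z):=\prod_{j=1}^{m_2}(z+2^{-j})^{m_1}=P(z^2)+zQ(z^2).
\]
Both $P$ and $Q$ are positive on $[0,\infty)$, with $\deg P^2\le m$ and $\deg Q^2\le m-1$. Let $t\in[\alpha,1]$ and $z=\sqrt t$. Then $2^{-j}\le z\le 2^{1-j}$ for some $1\le j\le m_2$. For this $j$ the ratio $|z-2^{-j}|/(z+2^{-j})$ is at most $1/3$, and for every other $j$ it is at most $1$. Thus $\zeta:=N(-z)/N(z)$ satisfies $|\zeta|\le3^{-m_1}\le1/(18r)$, and
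\[
\Bigl|\frac{tQ(t)^2}{P(t)^2}-1\Bigr|=\Bigl|\Bigl(\frac{1-\zeta}{1+\zeta}\Bigr)^2-1\Bigr|\le9|\zeta|\le\frac1{2r}.
\]
Therefore $U:=P^2$ and $V:=2r(tQ^2-P^2)$ have degree at most $m$ and satisfy $|V|\le U$ on $[\alpha,1]$.

Set $\Omega:=\prod_{i=1}^r(PQ)(p_i)^2$. Fix $I$, and for $J\subset I$ let
\[
W_J:=\prod_{i\in J}V(p_i)\prod_{i\in I\setminus J}U(p_i)\prod_{i\notin I}(PQ)(p_i).
\]
Write $W:=W_\emptyset$. Since $tP^2Q^2=U\,(U+V/(2r))$, we have
\begin{equation}
\label{eq:expand}
\Omega p^I=c_IW^2+\sum_{\emptyset\ne J\subset I}(2r)^{-|J|}\,W(W+W_J),
\end{equation}
where $c_I=2-(1+1/(2r))^{|I|}>0$.

Change the factors $U$ to $V$ one at a time. This writes $W^2-W_J^2$ as a sum of terms, each a square of degree at most $2m(r-1)d$ times some $(U^2-V^2)(p_j)$. By~\eqref{eq:uni}, these terms lie in $M^{(2mD+2d)}\subset M^{(4mD)}$. The same is then true of
\[
2W(W+W_J)=(W+W_J)^2+(W^2-W_J^2).
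\]
Finally, $W^2=\prod_i\phi_i(p_i)^2$ with $\phi_i\in\{U,PQ\}$. Let $\gamma_i>0$ be the minimum of $\phi_i^2$ on $[\alpha,1]$. Replacing the factors by the $\gamma_i$ one at a time gives $W^2-\prod_i\gamma_i\in M^{(4mD)}$ in the same way. By~\eqref{eq:expand}, we may take for $\gamma$ the least value of $c_I\prod_i\gamma_i$ over all $I$.
\end{proof}

\begin{mylem}
\label{lem:refute}
If no $x\in\R^n$ satisfies $G_i(x)\ge-\delta$ for all $i$, then $-1\in M^{(\kappa(\delta))}(G)$.
\end{mylem}
\begin{proof}
Let $k:=\kappa(\delta)=D^{3\cdot4^n}+4mD$. The $p_i$ are nowhere simultaneously positive. By Lemma~\ref{lem:identity} in the Appendix, there are $\sigma_I\in\Sigma$ of degree at most $D^{3\cdot4^n}$, not all zero, with $\sum_I\sigma_Ip^I=0$.

For $c\in\R^n$, the polynomial $\Omega(x)(p^I(x+c)-p^I(x))$ has degree at most $2mD$, and it tends to zero with $c$. By Lemma~\ref{lem:product} and (F2), for all $I$ and all small $c$,
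\[
\Omega(x)\,p^I(x+c)-\gamma/2\in M^{(4mD)}.
\]
Multiply by $\sigma_I(x+c)$ and sum over $I$. The terms containing $\Omega$ cancel, so $-\sum_I\sigma_I(x+c)\in M^{(k)}$. If $q\neq0$ is one of the polynomials squared in some $\sigma_I$, it follows that $-q(x+c)^2\in M^{(k)}$ for all small $c$.

The set $\mathcal V:=\{v\in\R[x]:\ 2\deg v\le k,\ -v^2\in M^{(k)}\}$ is a finite-dimensional vector space, because
\[
-(v+v')^2=(v-v')^2-2v^2-2v'^2 .
\]
It contains all small translates of $q$, and hence all partial derivatives of $q$. One of these is a nonzero constant. Thus $1\in\mathcal V$.
\end{proof}

\begin{mythm}
\label{thm:main}
Suppose that $S\neq\emptyset$ and that~\eqref{eq:normal} holds. Let $\epsilon,\eta\in(0,1)$ and $l=n\lceil\log_2(\sqrt n/\epsilon)\rceil$. Choose $\delta>0$ with $\tau:=(l+1)\delta\le\epsilon^2/(4n)$, and let $k\ge\kappa(\delta)$. Then Algorithm $F_k$ calls its subroutine $l+\lceil\log_2(2/\eta)\rceil$ times. Its output satisfies $\lambda_-\le f^*$, and there is $z\in[-1,1]^n$ such that, for all $i$,
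\[
|z-x|\le\epsilon/\sqrt2,\quad g_i(z)\ge-\tau,\quad f(z)\le\lambda_-+\eta+\tau .
\]
\end{mythm}
\begin{proof}
Every slack $\tau'$ which occurs is at most $1/4$. Hence $w_j^A+\tau'$ has the form $(b'-x_j)(x_j-a')$ with $[a',b']\subset[-1,1]$. By (F1) and~\eqref{eq:normal}, every list passed to the subroutine satisfies~\eqref{eq:hyp}. Lemma~\ref{lem:refute} therefore gives
\begin{equation}
\label{eq:complete}
R_k(A,\lambda,\tau')\text{ not refuted}\ \Rightarrow\ X(A,\lambda,\tau'+\delta)\ne\emptyset .
\end{equation}

Throughout Step 2, we have $\lambda_-\le f^*$ and $X(A_0,\lambda_+,\delta)\neq\emptyset$. Both statements hold initially because $|f|\le1$ on $A_0$. The first is preserved because a refuted level lies below $f^*$, and the second by~\eqref{eq:complete}. The step ends after $\lceil\log_2(2/\eta)\rceil$ calls, with $\lambda_+\le\lambda_-+\eta$.

For Step 3, we show by induction that $X(A_i,\lambda_+,(i+1)\delta)\ne\emptyset$. The case $i=0$ was just proved. Let $i\ge1$, and let $j$ be the bisected coordinate. If $x_j$ lies in the $j$th edge of $A_{i-1}$, then $w_j^{A'}(x)$ or $w_j^{A''}(x)$ is nonnegative. Otherwise the polynomial of the nearer half is at least $w_j^{A_{i-1}}(x)$. Consequently
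\[
X(A_{i-1},\lambda_+,i\delta)\subset X(A',\lambda_+,i\delta)\cup X(A'',\lambda_+,i\delta).
\]
If $A'$ is refuted, then the set for $A''$ is nonempty. If not, then~\eqref{eq:complete} applies to $A'$. This completes the induction.

Take $z\in X(A_l,\lambda_+,\tau)$. It lies in $[-1,1]^n$ and satisfies the last two inequalities of the theorem. The edges of $A_l$ have length at most $\epsilon/\sqrt n$, so $w_j^{A_l}(z)+\tau\ge0$ gives
\[
(z_j-x_j)^2\le\epsilon^2/(4n)+\tau\le\epsilon^2/(2n).
\]
Summing over $j$ gives the first inequality.
\end{proof}

The order depends on $\delta$ only through $\log(1/\delta)$. We can therefore take $\delta$ to be any fixed power of $\epsilon$, which is enough to reach the exact feasible set.

\begin{mycor}
\label{cor:main}
For every problem as in Theorem~\ref{thm:main}, there is a constant $K$ with the following property. Let $0<\epsilon\le1/2$, $\delta=\epsilon^K$, $l=n\lceil\log_2(\sqrt n/\epsilon)\rceil$ and
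\[
k=\kappa(\epsilon^K)=O(\log(1/\epsilon)).
\]
\begin{enumerate}
\item If $\eta=\epsilon/2$, then the output of $F_k$ satisfies~\eqref{eq:goal} for some $y\in S$, and $f^*-\epsilon\le\lambda_-\le f^*$.
\item If $\eta=\epsilon^K$, then in addition $x$ is within distance $\epsilon$ of a global minimizer.
\end{enumerate}
\end{mycor}
\begin{proof}
Let $S^*$ be the set of global minimizers. By the \L ojasiewicz inequality~\cite[Cor.~2.6.7]{BCR}, there are $c,\nu>0$ such that, for all $z\in[-1,1]^n$,
\begin{align*}
\operatorname{dist}(z,S)^\nu&\le c\max_i\{0,-g_i(z)\},\\
\operatorname{dist}(z,S^*)^\nu&\le c\max_i\{0,-g_i(z),f(z)-f^*\}.
\end{align*}
Since $l=O(\log(1/\epsilon))$, we can choose $K\ge2$ so that, for all $\epsilon\le1/2$, the number $\tau=(l+1)\epsilon^K$ satisfies $\tau\le\epsilon^2/(4n)$ and $(2c\tau)^{1/\nu}\le\epsilon/(8d)$.

Let $z$ be given by Theorem~\ref{thm:main}. There is $y\in S$ with $|y-z|\le\epsilon/(8d)$, so $|y-x|<\epsilon$. By~\eqref{eq:normal}, $f$ is $d$-Lipschitz on $[-1,1]^n$. In both cases $\eta\le\epsilon/2$, and hence
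\[
f^*\le f(y)\le\lambda_-+\eta+\tau+\epsilon/8\le\lambda_-+\epsilon\le f^*+\epsilon .
\]
If $\eta=\epsilon^K$, then $f(z)-f^*\le2\tau$, so $\operatorname{dist}(z,S^*)\le\epsilon/(8d)$ as well.
\end{proof}

\subsection{Complexity}
Each call is a semidefinite program with $s+n+2$ blocks of size at most $\binom{n+\lfloor k/2\rfloor}{n}$. For fixed $n$ and $k=\kappa(\delta)$, this size is polynomial in $s$, $d$ and $\log(1/\delta)$.

The constant $K$ depends on the problem, but it is not needed if approximate feasibility suffices. Take $\eta=\epsilon$ and $\tau=\epsilon^2/(4n)$ in Theorem~\ref{thm:main}. Since $f$ and the $g_i$ are $d$-Lipschitz, the output satisfies
\[
g_i(x)\ge-(d+1)\epsilon,\qquad f(x)\le f^*+(d+2)\epsilon .
\]
In this case all parameters are explicit functions of $n$, $s$, $d$ and $\epsilon$.

\section{Examples and Lower Bounds}
\label{sec:examples}
\subsection{Algorithm $E_k$ Needs Polynomial Order}
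Algorithm $E_k$ of~\cite{MP} maintains a subdivision of the initial box. Each box $A$ carries the bound
\[
B_k(A):=\sup\{\lambda:\ f-\lambda\in M^{(k)}(g,w^A)\}.
\]
In each of its $l$ iterations, the algorithm bisects a longest edge of a box whose bound is within $\eta<\epsilon$ of the least current bound. It returns the center of a half of the last bisected box. We use no other property of $E_k$. The following example and the estimate at the end of its proof adapt those of Stengle~\cite{Stengle}.

\begin{mythm}
\label{thm:old}
Let $n=2$ and $f=x_1$, with constraints $x_1^3\ge0$ and $(2-x_j)(x_j+1)\ge0$ for $j=1,2$, and initial box $[-1,2]^2$. If $k\ge3$, $l\ge1$ and the output of $E_k$ satisfies~\eqref{eq:goal} for some $y\in S$, then
\[
k^2\,l\ge\frac1{1300\,\epsilon}.
\]
\end{mythm}
\begin{proof}
Consider an interval of length $h$ obtained by repeatedly bisecting $[-1,2]$. Its midpoint is at least $h/6$ away from $0$. If it contains $0$, then it contains $[-h/3,h/3]$. Also, the two edges of any box differ in length by a factor of at most $2$.

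Here $f^*=0$, so~\eqref{eq:goal} gives $|x_1|\le2\epsilon$ for the output. The first edge $[a_1,b_1]$ of the last bisected box $A$ therefore has length at most $24\epsilon$, and $a_1\ge-26\epsilon$. The identity $(b_1-a_1)(x_1-a_1)=(x_1-a_1)^2+w_1^A$ shows that $B_k(A)\ge-26\epsilon$. By the selection rule, all $l$ boxes present at that iteration have bound at least $-27\epsilon$.

Among those which meet the line $x_1=0$, one has a second edge of length at least $3/l$. Its first edge contains $[-b,b]$, where $b:=1/(2l)$. Put $\lambda:=28\epsilon$, take a certificate for $x_1+\lambda$ on this box, and fix $x_2$ in the second edge. We obtain a nonnegative polynomial $\sigma$ of degree at most $k$ with
\[
t^3\sigma(t)\le t+\lambda\qquad\text{for }|t|\le b .
\]
Suppose $16\lambda\le b$. Then $\sigma(-2\lambda)\ge1/(8\lambda^2)$, whereas $0\le\sigma\le9/(512\lambda^2)$ on $[8\lambda,b]$. The extremal growth property of the Chebyshev polynomial $T_k$ gives
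\[
7<T_k(1+40\lambda/b)\le\exp\bigl(k\sqrt{80\lambda/b}\bigr).
\]
Thus $k^2\ge b/(23\lambda)$, which is also trivially true if $16\lambda>b$. Substituting $b$ and $\lambda$ proves the claim.
\end{proof}

\subsection{Logarithmic Order Is Necessary}
Algorithm $F_k$ certifies its accuracy by refuting a level $\lambda_-\ge f^*-\epsilon$. We show that this requires logarithmic order, even if the refutation may be spread over $\epsilon^{-1/2}$ boxes. The constraints below come from~\cite[Example 2.3]{optimal}, with an added shear so that subdivision does not help. The underlying obstruction is that of Jacobi and Prestel~\cite{JP}.

\begin{mythm}
\label{thm:lower}
Let $n=4$ and $f=x_3$. Take positive multiples of the constraints $\frac14-x_j^2$, $j=1,\dots,4$, and
\[
g_1=x_1-x_4,\quad g_2=x_2-x_4,\quad g_3=x_3(g_1g_2+x_3^2),
\]
so that $f^*=0$. Let $0<\epsilon\le1/2$. Suppose that $N$ boxes cover $A_0$, and that on each of them $R_k$ refutes some level $\lambda\ge-\epsilon$, with any slack. Then
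\[
k>\frac18\log_2\frac1{20N\epsilon}.
\]
\end{mythm}
\begin{proof}
A refutation with positive slack yields one with zero slack. Let $h:=1/(20N)$. The first two edges of the boxes have at most $4N$ endpoints in total, so some $t\in[-\frac14,\frac14]$ is at distance at least $h$ from all of them. Take a box containing $(t,t,-\epsilon,t)$, and substitute $x=(t+u,t+v,-\epsilon,t)$ in its refutation. By (F1),
\begin{equation}
\label{eq:JP}
-1\in M^{(k)}(u,\ v,\ -uv-\epsilon^2,\ h^2-u^2,\ h^2-v^2).
\end{equation}
We show that this is impossible if $256^k\epsilon\le h$.

Let $\mu_i:=\epsilon^i16^{i^2}$, and define a linear functional by $L(u^iv^j):=(-1)^{ij}\mu_i\mu_j$. For $q=\sum q_{ij}u^iv^j$ and integers $a,b\ge0$, put
\[
N_{ab}:=\sum_{i,j}q_{ij}^2\,\mu_{2i+a}\,\mu_{2j+b}.
\]
We have $\mu_{i+i'+a}=16^{-(i-i')^2}\sqrt{\mu_{2i+a}\mu_{2i'+a}}$ and $(\sum_{i\in\mathbb Z}16^{-i^2})^2<4/3$. Diagonal dominance therefore gives
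\[
\tfrac23N_{ab}\le(-1)^{ab}L(u^av^bq^2)\le\tfrac43N_{ab}.
\]
So $L$ is nonnegative on $q^2$, $uq^2$ and $vq^2$. Since $N_{11}\ge256\epsilon^2N_{00}$, it is nonnegative on $(-uv-\epsilon^2)q^2$. If $2\deg q+2\le k$, then
\[
N_{20},\,N_{02}\le\epsilon^216^{4k-4}N_{00}\le\tfrac12h^2N_{00},
\]
so $L$ is also nonnegative on $(h^2-u^2)q^2$ and $(h^2-v^2)q^2$. As $L(1)=1$, this contradicts~\eqref{eq:JP}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
Bisecting the objective value together with the box lowers the order of the Putinar relaxations needed for extraction from a power of $1/\epsilon$ to $O(\log(1/\epsilon))$, while the number of programs remains logarithmic. This order is optimal for methods which certify their accuracy with such programs on a comparable number of boxes. Theorem~\ref{thm:lower} says nothing about methods which return no certificate. The first term of~\eqref{eq:kappa} is far too large to guide computations, and we have not tried to optimize its dependence on $n$. The results concern the order and size of SOS programs. We make no claim about bit complexity or about outperforming symbolic algorithms~\cite{BPR}.

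\appendix
Lemma~\ref{lem:refute} used the following auxiliary statement.

\begin{myl em}
\end{myl em}
\begin{mylem}
\label{lem:identity}
Let $p_1,\dots,p_r\in\R[x]$ be nowhere simultaneously positive, with $\sum_i\deg p_i\le D$ and $D\ge2n$. Then $\sum_I\sigma_Ip^I=0$ for some $\sigma_I\in\Sigma$ of degree at most $D^{3\cdot4^n}$, not all zero.
\end{mylem}

With a larger bound depending only on $n$, $r$ and $D$, this follows from~\cite[Thm.~1.4.2]{LPR}, which already suffices for Corollary~\ref{cor:main}. The proof below supplies the polynomial dependence on $s$ and $d$. It is a quantitative form of the residue and transfer constructions for Witt rings~\cite{Milnor,Scharlau}. As in~\cite{LPR}, variables are eliminated one at a time using Hermite's quadratic form and Thom's lemma.

\subsection{Approximate Signatures}
A \emph{frame of width $h>0$} over a real polynomial ring is a module $H$ with finite-dimensional subspaces $H_0\supset H_1\supset\cdots$ such that $\dim(H_i/H_{i+1})\le h$ and each variable maps $H_{i+1}$ into $H_i$. A polynomial is \emph{regular} if it acts injectively on $H$. A real symmetric bilinear form $\beta$ on $H$ is \emph{invariant} if $\beta(pv,v')=\beta(v,pv')$ for all polynomials $p$.

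For a symmetric $m\times m$ polynomial matrix $Q$, let $\sig_\beta Q$ be the signature of the form $v\mapsto\sum_{i,j}\beta(v_i,Q_{ij}v_j)$ on $H_0^m$. For a formal real combination $\phi=\sum_ac_a\fm{Q_a}$, put
\[
|\phi|:=\sum_a|c_a|,\qquad\|\phi\|_H:=\frac1h\sup_\beta\Bigl|\sum_ac_a\sig_\beta Q_a\Bigr|,
\]
where $\beta$ ranges over the invariant forms. Write $\phi\approx_e\psi$ if $\|\phi-\psi\|_H\le e$. We identify direct sums with sums, and $\fm{cQ}$ with $\sgn(c)\fm Q$ for real $c\ne0$.

A combination of $1\times1$ matrices is called \emph{scalar}. Define $\fm p\fm Q:=\fm{pQ}$ and $[p]:=(\fm1+\fm p)/2$. Since $\beta(\cdot,p\,\cdot)$ is again invariant,
\[
\|\psi\phi\|_H\le|\psi|\,\|\phi\|_H\qquad\text{for scalar }\psi .
\]
We use this freely, together with five rules.

\noindent\textbf{(R1)} \emph{If $U$ is an $m\times m$ matrix with regular determinant and entries of degree at most $e$, then $\fm Q\approx_{2me}\fm{U^TQU}$.}

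Indeed, $U$ maps $H_e^m$ injectively into $H_0^m$. The two forms thus have isometric restrictions of codimension at most $meh$. Restriction to a hyperplane changes a signature by at most one.

\noindent\textbf{(R2)} \emph{If $p$, $q$ and $p+q$ are regular of degree at most $e$, then $[p][q]\approx_{2e}[p][q][p+q]$. Also $[p][-p]\approx_e0$.}

Let $u=-p-q$ and $\omega=\fm p+\fm q+\fm u+\fm{pqu}$. The columns $(1,1)^T$ and $(q,-p)^T$ transform $\operatorname{diag}(p,q)$ into $\operatorname{diag}(-u,-pqu)$, so $\omega\approx_{4e}0$. Removing two factors $p^2$ by (R1) gives $8[p][q][u]\approx_{4e}\omega+\fm p\omega$. Hence $[p][q][u]\approx_{2e}0$, which is the first claim. The second follows from $4[p][-p]=\fm1-\fm{p^2}$.

Now let $t$ be a new variable. Call $P$ \emph{normalized of degree $m\ge1$} if it is monic of degree $m$ in $t$ and has total degree $m$. Let $\rho_P(q)$ be the coefficient of $t^{m-1}$ in the remainder of $q$ modulo $P$, and put
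\[
T_P(q):=\bigl(\rho_P(q\,t^{i+j})\bigr)_{0\le i,j<m}.
\]
The entries have degree at most $\deg q+m-1$. Extend $\fm q\mapsto\fm{T_P(q)}$ linearly to scalar combinations. The module $H^P:=H[t]/PH[t]$, with subspaces $H^P_i:=\bigoplus_{j<m}H_{i+j}t^j$, is a frame of width $mh$ over the enlarged ring.

\noindent\textbf{(R3)} \emph{For scalar $\phi$, $\|T_P\phi\|_H\le m\|\phi\|_{H^P}+m^2|\phi|$.}

The form $\beta'(vt^i,v't^j):=\beta(v,\rho_P(t^{i+j})v')$ is invariant on $H^P$. Moreover, $\sig_\beta T_P(q)$ is the signature of $\beta'(\cdot,q\,\cdot)$ on $\bigoplus_{j<m}H_0t^j$, in which $H^P_0$ has codimension at most $m^2h$.

\noindent\textbf{(R4)} \emph{If $P$ is a product of normalized factors $P_i$ whose pairwise resultants are regular, then}
\[
\fm{T_P(q)}\approx_{2m^2}\sum_i\fm{T_{P_i}(qP/P_i)}.
\]
Apply (R1) to the matrix whose columns are the coefficients of $t^jP/P_i$, for $j<\deg P_i$. Up to sign, its determinant is the product of the resultants. The blocks are as stated because $\rho_P(q'P/P_i)=\rho_{P_i}(q')$ for every $q'$.

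\noindent\textbf{(R5)} \emph{$\fm{T_P(1)}\approx_{2m^2}\fm1$ for odd $m$, and $\fm{T_P(1)}\approx_{2m^2}0$ for even $m$.}

Let $P^*(z):=z^mP(1/z)$. Then $\rho_P(t^{m-1+i})$ is the coefficient of $z^i$ in $1/P^*$. Write $(P^*)^{-1/2}=\sum_{i\ge0}\gamma_iz^i$, so that $\gamma_0=1$ and $\deg\gamma_i\le i$. Then $T_P(1)=U^TJU$, where $U=(\gamma_{j-i})$ is unitriangular and $J$ is the antidiagonal permutation matrix. Apply (R1).

\subsection{Separating Two Roots}
Let $H$ be a frame over $\R[x]$ on which every nonzero polynomial is regular, and let $x'=(x_1,\dots,x_{n-1})$. Let $P\in\R[x',t]$ be irreducible and normalized of degree $m\ge2$. Derivatives of $P$ are taken in $t$. The polynomial $\tilde P:=(P(u)-P(t))/(u-t)$ is normalized in $u$, and we put $\tilde H:=(H^P)^{\tilde P}$.

A polynomial in $(x',t)$ which is coprime to $P$ is regular on $H^P$. Likewise, a polynomial in $(x',t,u)$ is regular on $\tilde H$ if it vanishes at no pair of distinct roots of $P$ over $\R(x')$. In both cases it divides a nonzero element of $\R[x']$ modulo the defining relations.

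\begin{mylem}
\label{lem:thom}
The product $\Theta:=\prod_{i=1}^{m-1}[P^{(i)}(t)P^{(i)}(u)]$ satisfies $\|\Theta\|_{\tilde H}\le17m^3$.
\end{mylem}
\begin{proof}
Let $F(z):=P(t+z(u-t))$, so that $F(0)$ and $F(1)$ act as zero on $\tilde H$. Fix $\theta\in(0,1)$. For $0\le i\le m$, let row $i$ list the Bernstein coefficients of $F^{(i)}$ on $[0,\theta]$ and then on $[\theta,1]$, with the shared value listed once. The row has $2(m-i)+1$ entries, each of degree at most $m$. It starts with $(u-t)^iP^{(i)}(t)$ and ends with $(u-t)^iP^{(i)}(u)$. Each increment along row $i$ is a positive multiple of an entry of row $i+1$.

For all but finitely many $\theta$, every entry except the two ends of row $0$ is regular. To see this, evaluate an entry at a pair of distinct roots and regard it as a polynomial in $\theta$. For $i\ge1$, it takes the nonzero value $F^{(i)}(0)$ at $\theta=0$, or $F^{(i)}(1)$ at $\theta=1$. For $i=0$, its derivative at one of these points is a nonzero multiple of $F'(0)$ or $F'(1)$. Fix such a $\theta$.

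Let $Y_i^\pm$ be the product of $[\pm b]$ over the entries $b$ of row $i$, and let $Y_i:=Y_i^++Y_i^-$. The odd terms cancel, so $|Y_i|\le1$ and $Y_m=\fm1$. Also put
\[
Z_i:=[F^{(i)}(0)F^{(i)}(1)]=\sum_\pm[\pm F^{(i)}(0)][\pm F^{(i)}(1)].
\]
For $1\le i<m$, we claim that $Y_{i+1}Z_i\approx_{16m^2}Y_{i+1}Y_i$. For each of the four choices of signs, insert the interior entries of row $i$ one at a time by (R2). Start from the left end if the two signs agree, and from the right end otherwise. There are at most $2m$ insertions, each of cost $2m$.

Next, $Y_1\approx_{16m^2}0$. The second entry of row $0$ acts as a positive multiple of $F'(0)$. Starting there, we can insert the entries of row $0$ into $Y_1^\pm$ up to the penultimate entry $b$. This entry acts as a negative multiple of $F'(1)$, so the product now contains $[b][-b]$.

Hence $Z_{m-1}\cdots Z_1\approx_{16m^3}0$. Removing the squares $(u-t)^{2i}$ by (R1) costs at most $m^2$.
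\end{proof}

\subsection{Eliminating the Variables}
\begin{mylem}
\label{lem:sign}
Let $H$ be a frame over $\R[x_1,\dots,x_n]$ on which every nonzero polynomial is regular. Let $\phi=\sum_ac_a\fm{p_a}$, where the $p_a$ are nonzero of degree at most $e$, and $e\ge2$. If $\sum_ac_a\sgn p_a$ vanishes outside a proper algebraic subset of $\R^n$, then
\[
\|\phi\|_H\le C_n(e)|\phi|,\qquad C_n(e):=e^{3\cdot4^n-1}.
\]
\end{mylem}
\begin{proof}
We use induction on $n$. For $n=0$ we have $\phi=0$. Let $n\ge1$. Make a generic linear change of variables, absorb constants, and remove square factors by (R1), at cost at most $e|\phi|$. Each $p_a(x',t)$ is now a product of distinct irreducible normalized polynomials.

Let $\chi_a=1$ if $\deg p_a$ is even, and $\chi_a=0$ otherwise. Rules (R4) and (R5), applied to $(t-x_n)p_a(x',t)$, give
\[
\fm{p_a}\approx_{4(e+1)^2}\chi_a\fm1-\sum_{P\mid p_a}\fm{T_P((t-x_n)p_a/P)},
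\]
where $P$ runs over the irreducible factors. Letting $x_n\to\pm\infty$ in the hypothesis shows that $\sum_ac_a\chi_a=0$. Put
\[
\psi_P:=\sum_{a:\,P\mid p_a}c_a\fm{(p_a/P)(x',t)} .
\]
Then $\sum_P|\psi_P|\deg P\le e|\phi|$. By (R3), and counting all costs so far,
\begin{equation}
\label{eq:residue}
\|\phi\|_H\le2e^5|\phi|+\sum_P\|\psi_P\|_{H^P}\deg P .
\end{equation}

Fix $P$, of degree $m$, and write $\psi=\psi_P$. For generic $x'$, the function $\sum_ac_a\sgn p_a(x',\cdot)$ has no jump at a real root $\xi$ of $P(x',\cdot)$. This means that
\begin{equation}
\label{eq:jump}
\sum_{a:\,P\mid p_a}c_a\sgn(p_a/P)(x',\xi)=0 .
\end{equation}

For $I\subset\{1,\dots,m-1\}$, let $q_I:=\prod_{i\in I}P^{(i)}$. The matrix $T_P(q_Ip_a/P)$ is nonsingular over $\R(x')$, and its entries have degree at most $e^2$. By Hermite's theorem~\cite{BPR}, its signature at a generic $x'$ is the sum of $\sgn(q_IP'p_a/P)(x',\xi)$ over the real roots $\xi$.

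After a generic constant congruence, the leading principal minors $\Delta_j$ of this matrix are nonzero. A triangular matrix of minors, of degree at most $e^3$, then transforms it into $\operatorname{diag}(\Delta_{j-1}\Delta_j)$. The diagonal entries have degree at most $2e^3\le e^4$. By~\eqref{eq:jump}, the diagonalized form of $T_P(\fm{q_I}\psi)$ satisfies the hypothesis of the lemma in the variables $x'$. Apply (R1) and the induction hypothesis to $H^P$, viewed as a frame over $\R[x']$. This gives
\begin{equation}
\label{eq:induct}
\|T_P(\fm{q_I}\psi)\|_{H^P}\le\bigl(eC_{n-1}(e^4)+2e^4\bigr)|\psi| .
\end{equation}

We now recover $\psi$ from these combinations. If $m=1$, then $T_P\psi\approx_0\psi$ on $H^P$. Let $m\ge2$. Since $P(t)$ acts as zero on $H^P$, rule (R4) for $P(u)-P(t)=(u-t)\tilde P$ gives, for $q\in\R[x',t]$,
\[
\fm{T_P(q)}\approx_{2m^2}\fm{q(t)P'(t)}+\fm{T_{\tilde P}((u-t)q(u))}.
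\]
Take $q=q_Ip_a/P$, multiply by $\fm{q_I(t)P'(t)}$, and remove the square in the first term on the right at cost $2m^2$. Then sum over $a$ with weights $c_a$, and average over $I$. The average of $\fm{q_I(t)q_I(u)}$ is exactly $\Theta$, so
\begin{multline*}
2^{1-m}\sum_I\fm{q_IP'}\,T_P(\fm{q_I}\psi)\\
\approx_{4m^2|\psi|}\ \psi+T_{\tilde P}\bigl(\fm{(u-t)P'(t)}\,\psi(u)\,\Theta\bigr).
\end{multline*}
By (R3) and Lemma~\ref{lem:thom}, the last term has norm at most $18m^4|\psi|$. With~\eqref{eq:induct}, we obtain in all cases
\[
\|\psi\|_{H^P}\le\bigl(eC_{n-1}(e^4)+21e^4\bigr)|\psi| .
\]
Substituting in~\eqref{eq:residue} and using $23e^5\le e^{10}$ gives
\[
\|\phi\|_H\le\bigl(e^{3\cdot4^n-2}+e^{10}\bigr)|\phi|\le C_n(e)|\phi| .
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:identity}}
We may assume that no $p_i$ is zero. Let $j:=nC_n(D)$, so that $2j\le D^{3\cdot4^n}$. Take $H=\R[x]$, and let $H_i$ consist of the polynomials of degree at most $j-i$. This is a frame of width $h=\binom{n+j-1}{n-1}$, and $\dim H_0=h(n+j)/n$.

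Suppose that there is no identity of the required kind. Then $0$ lies outside the convex hull of the compact set of all $p^Iq^2$ with $q\in H_0$ and $\|q\|_1=1$. Some linear functional $L$ on $\R[x]$ is therefore positive on this set. For the invariant form $\beta(v,v'):=L(vv')$, every $p^I$ has signature $\dim H_0$. Hence $\phi:=\prod_i[p_i]=2^{-r}\sum_I\fm{p^I}$ satisfies
\[
\|\phi\|_H\ge(n+j)/n>C_n(D).
\]
However, $|\phi|=1$, and $\prod_i(1+\sgn p_i)$ vanishes wherever all the $p_i$ are nonzero. This contradicts Lemma~\ref{lem:sign}. \hfill$\blacksquare$

\end{document}
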